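# THE COST OF A REGULARIZED INEXACT NEWTON STEP FOR CARTESIAN $P_0$ CIRCULAR CONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The regularized inexact smoothing Newton method for complementarity problems over $m$ circular cones is well defined under the Cartesian $P_0$-property. We ask how many matrix-vector products one inexact step requires. Let $M$ be a Cartesian $P_0$ matrix with $m$ blocks and $\|M\|\le L$, and put $\kappa=L/\mu$. For fixed $m\ge2$, $\varepsilon\le 1/2$ and $\kappa\to\infty$, we prove that full GMRES in exact arithmetic solves $(M+\mu I)x=b$ to relative residual $\varepsilon$ with at most
$$(1+o(1))\,\tfrac{3\sqrt3}{4}\,\kappa\log(\kappa^{m-1}/\varepsilon)$$
products, whatever the dimension. No deterministic transpose-free method has a smaller dimension-free leading term. For the Newton equation itself, with $\mu\le1$ and a block diagonal preconditioner, we obtain a bound of the same order in $\kappa$ that is polynomial in $m$ and logarithmic in the apertures. The proofs rest on a structure theorem: after block scaling, the Cayley transform of a regularized Cartesian $P_0$ matrix has norm at most $2m^3$ and fewer than $m^2+m$ singular values above one.

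**Key words:** *circular cone complementarity problem, Cartesian $P_0$-property, inexact smoothing Newton method, GMRES, matrix-vector complexity*

**Mathematics Subject Classification:** *90C33, 65F10, 65K05*

## 1 Introduction

Given a continuously differentiable map $F:R^n\to R^n$, the circular cone complementarity problem (CCCP) asks for a point $x$ with
$$x\in C_\theta,\qquad F(x)\in C_\theta^*,\qquad \langle x,F(x)\rangle=0 .$$
Here $C_\theta$ is the product of the $m$ cones $\{(x_{i0},x_{i1})\in R\times R^{n_i-1}:\|x_{i1}\|\le x_{i0}\tan\theta_i\}$ with $\theta_i\in(0,\pi/2)$, and $C_\theta^*$ is its dual. The matrix $T=\bigoplus_i\mathrm{diag}(\tan\theta_i,1,\dots,1)$ maps $C_\theta$ onto a product $K$ of second-order cones (SOCs).

Chi, Tao, Zhu and Duan [8] solve the CCCP by applying an inexact Newton method to
$$H(\mu,x,s)=\big(\mu,\ T^{-1}F(T^{-1}x)+\mu x-s,\ \phi(\mu,x,s)\big),$$
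where $\phi$ is the regularized Fischer-Burmeister function
$$\phi=u+v-w,\qquad u=x+\mu s,\quad v=\mu x+s,\quad w=\sqrt{u^2+v^2+2\mu^2e}. \tag{1.1}$$
The first two rows of their Newton equation are satisfied exactly and eliminate $\Delta\mu$ and $\Delta s$. What remains is to make the residual of
$$J\Delta x=c,\qquad J:=\phi'_x+\phi'_s(M+\mu I),\qquad M:=T^{-1}F'(T^{-1}x)T^{-1}, \tag{1.2}$$
smaller than a prescribed tolerance, for a known vector $c$. It is proved in [8] that this system is nonsingular if $F$ has the Cartesian $P_0$-property.

An inexact step is useful only if it is cheaper than an exact one, and nonsingularity does not ensure this. Dereziński, Epperly and Meyer [10] showed that methods without access to the transpose need at least $n/2$ products even for orthogonal systems. We therefore ask: *how many products with $F'$ does (1.2) require under the Cartesian $P_0$-property?*

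Related work has concentrated on the outer iteration or on the monotone case. Pan and Chen [16] studied regularization of Cartesian $P_0$ problems over SOCs. Che et al. [6] gave an inexact smoothing method for $P_0$ problems on the orthant. Dai et al. [9] bounded the number of smoothing Newton steps for symmetric cone programs. For monotone $M$ with $\|M\|\le L$ and $\kappa=L/\mu$, the estimates of Beckermann et al. [3, 4] show that GMRES [19] solves $(M+\mu I)x=b$ in $O(\kappa\log(1/\varepsilon))$ steps. Nevanlinna [14] and Blechta [5] studied the effect of low-rank and compact perturbations on such iterations.

These results do not settle the question. If $M$ is $L$ times the nilpotent shift of order $m\ge2$, then $M$ is a $P_0$ matrix and $M+\mu I$ has condition number at least $\kappa^m$. The cyclic permutation matrix of order three is also $P_0$. It has eigenvalues with negative real part, so no change of inner product makes it monotone. We know of no earlier dimension-free GMRES bound for the Cartesian $P_0$ class.

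Our results are as follows. Throughout, GMRES is run without restarts and in exact arithmetic.

(i) After block scaling, the Cayley transform of a regularized Cartesian $P_0$ matrix expands in fewer than $m^2+m$ directions, and by a factor of at most $2m^3$ (Theorem 3.4).

(ii) For fixed $m\ge2$, $\varepsilon\le1/2$ and $\kappa\to\infty$, the dimension-free complexity of $(M+\mu I)x=b$ over this class, among deterministic transpose-free methods, is $(1+o(1))\frac{3\sqrt3}{4}\kappa\log(\kappa^{m-1}/\varepsilon)$. GMRES attains it without knowing the blocks or the scaling (Theorem 5.2).

(iii) For $0<\mu\le1$ and any $(x,s)$, preconditioned GMRES solves (1.2) with
$$O\big(\kappa\,[\,m\log(2\kappa\chi)+m^2\log(2m)+\log(1/\varepsilon)\,]\big)$$
products. Here $\kappa=\max\{1,\|F'(T^{-1}x)\|\}/\mu$ and $\chi=\max_i\max\{\tan\theta_i,\cot\theta_i\}$, and the implied constant is absolute (Theorem 4.5).

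Section 2 collects the tools we need. Section 3 proves the structure theorem, and Section 4 derives the convergence estimates. Section 5 constructs worst-case examples, and Section 6 concludes.

We use Euclidean and spectral norms and natural logarithms. We write $\log^+=\max\{\log,0\}$ and $\mathrm{cond}(S)=\|S\|\|S^{-1}\|$. Subscripts as in $x_i$ and $M_{ij}$ refer to the blocks of $R^n=R^{n_1}\times\dots\times R^{n_m}$. A real matrix $B$ is *monotone* if $\langle x,Bx\rangle\ge0$ for all $x$. A *block scaling* is a block diagonal matrix whose blocks are positive multiples of the identity. The symmetric bilinear form of a quadratic form $q$ is written $q(\cdot,\cdot)$.

## 2 Preliminaries

### 2.1 The Jordan algebra of the SOC

On one block $R\times R^{n_i-1}$, put $x\circ s=(\langle x,s\rangle,\ x_0s_1+s_0x_1)$ and $e=(1,0)$. Let $L_x$ be the symmetric matrix of $s\mapsto x\circ s$. An interior point $x$ of the SOC has a unique square root in the SOC. This root is interior and lies in $\mathrm{span}\{e,x\}$. On $R^n$ these operations act block by block.

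**Lemma 2.1** ([11, Proposition 3.4]). *If $w\in\mathrm{int}K$ and $w^2-u^2-v^2\in\mathrm{int}K$, then $L_w^2-L_u^2-L_v^2$ is positive definite.*

### 2.2 The Cartesian $P_0$-property

**Definition 2.2.** A map $F:R^n\to R^n$ is *Cartesian $P_0$* if, whenever $x\ne y$, some block $i$ satisfies $x_i\ne y_i$ and $\langle x_i-y_i,F_i(x)-F_i(y)\rangle\ge0$. A matrix is Cartesian $P_0$ if its linear map is.

The following facts are immediate from the definition.

- The Jacobians of a differentiable Cartesian $P_0$ map are Cartesian $P_0$.
- The diagonal blocks of a Cartesian $P_0$ matrix are monotone.
- A block triangular matrix with monotone diagonal blocks is Cartesian $P_0$.
- If $M$ is Cartesian $P_0$, then so is $X^T(M+W)X$ for all block diagonal $W,X$ with $W$ monotone and $X$ nonsingular.

### 2.3 GMRES and the total logarithmic size

Let $A$ be nonsingular. Using $N$ products with $A$, GMRES finds the minimizer $x_N$ of $\|b-Ax\|$ over $\mathrm{span}\{b,\dots,A^{N-1}b\}$. Its residual $r_N=b-Ax_N$ is the shortest vector $p(A)b$ with $\deg p\le N$ and $p(0)=1$. Hence
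$$\langle r_N,A^jb\rangle=0\quad(1\le j\le N),\qquad \langle r_N,b\rangle=\|r_N\|^2. \tag{2.1}$$

Following Nevanlinna [14], the *total logarithmic size* of a complex square matrix $X$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$ is
$$\ell(X)=\sum_j\log^+\sigma_j=\max_{k\ge0}\ \log(\sigma_1\cdots\sigma_k).$$
The product inequalities of Weyl and Horn [12, Section 3.3] give
$$\sum_j\log^+|\lambda_j(X)|\le\ell(X),\qquad \ell(XY)\le\ell(X)+\ell(Y). \tag{2.2}$$
We also have
$$\ell(X+Y)\le\ell(X)+\mathrm{rank}(Y)\log(1+\|Y\|). \tag{2.3}$$
To see this, obtain $P$ from $(X^*X)^{1/2}$ by raising all eigenvalues below one to one. Then $\ell(P)=\ell(X)$, and both $XP^{-1}$ and $P^{-1}$ are contractions. So $(X+Y)P^{-1}$ has at most $\mathrm{rank}(Y)$ singular values above one, each at most $1+\|Y\|$. Now apply (2.2).

### 2.4 The exterior of a half-disc

We use the Poisson-Jensen formula, harmonic measure and the two-constants theorem as in [17]. Let $\Omega_R$ be the complement in the Riemann sphere of $\{|\lambda|\le R,\ \mathrm{Re}\,\lambda\ge0\}$. Let $g_R$ be its Green function with pole at infinity.

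The map $\lambda\mapsto\big(\frac{iR+\lambda}{iR-\lambda}\big)^{2/3}$, with the argument of the quotient taken in $(0,3\pi/2)$, sends $\Omega_R$ conformally onto the upper half-plane. The semicircle goes to the negative axis, $\infty$ goes to $e^{2\pi i/3}$, and $-\tau R$ goes to $\exp(\frac{4i}{3}\arctan\tau)$ for $\tau>0$. Thus the semicircle has harmonic measure $\frac4{3\pi}\arctan\tau$ at $-\tau R$, and
$$g_R(-\tau R)=\gamma(\tau):=\log\frac{\sin(\frac\pi3+\frac23\arctan\tau)}{\sin(\frac\pi3-\frac23\arctan\tau)}=2\,\mathrm{artanh}\frac{\tan(\frac23\arctan\tau)}{\sqrt3}.$$
In particular,
$$\gamma(\tau)\sim\frac{4\tau}{3\sqrt3}\quad(\tau\to0),\qquad \gamma(\tau)\ge\frac\tau2\quad(0<\tau\le1). \tag{2.4}$$

## 3 Block Scaling of Cartesian $P_0$ Matrices

A matrix $B$ is monotone exactly when its Cayley transform $(tI-B)(tI+B)^{-1}$, $t>0$, exists and is a contraction. In this section we show how much of this survives under the Cartesian $P_0$-property. We first measure the effect of regularization.

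**Lemma 3.1.** *Let $M$ be Cartesian $P_0$, $\|M\|\le L$ and $0<\nu\le L$. Put $\rho=2\sqrt m\,L/\nu$ and $p_i(x)=\langle x_i,(Mx+\nu x)_i\rangle$. Then*
$$-\min_i p_i(x)\le\rho^{2m-2}\max_ip_i(x)\qquad\text{for all }x\in R^n.$$

*Proof.* Let $x\ne0$. Number the blocks so that $a_i=\|x_i\|$ is nonincreasing, and put $a_{m+1}=0$. Let $k$ be the first index with $a_{k+1}\le a_k/\rho$.

Definition 2.2, applied to $y=(x_1,\dots,x_k,0,\dots,0)$ and the origin, gives $i\le k$ with $\langle x_i,(My)_i\rangle\ge0$. Since $\|x-y\|\le\sqrt m\,a_{k+1}$,
$$p_i(x)\ge\nu a_i^2-\sqrt m\,La_ia_{k+1}\ge\tfrac12\nu a_i^2\ge\tfrac12\nu a_k^2 .$$
The diagonal blocks of $M$ are monotone, so every $j$ satisfies
$$-p_j(x)\le La_j\Big(\sum_{l\ne j}a_l^2\Big)^{1/2}\le\sqrt m\,La_1a_2=\tfrac12\nu\rho\,a_1a_2 .$$
Finally, $a_1a_2\le\rho^{2k-3}a_k^2$. For $k=1$ this is the definition of $k$. For $k\ge2$ it follows from $a_1\le\rho^{k-1}a_k$ and $a_2\le\rho^{k-2}a_k$. Hence $-p_j(x)\le\rho^{2k-2}p_i(x)\le\rho^{2m-2}p_i(x)$. □

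The next lemma uses Bang's sign argument [2].

**Lemma 3.2.** *For linear maps $B_1,\dots,B_m$ defined on a nonzero Euclidean space, there is a unit vector $\xi$ with $\|B_i\xi\|\ge\|B_i\|/m$ for all $i$.*

*Proof.* Take a unit leading right singular vector $y_i$ of each $B_i$, with signs chosen to maximize the norm of $y=\sum_iy_i$. Then $\|y-2y_i\|\le\|y\|$, which means $\langle y,y_i\rangle\ge1$. As $\|y\|\le m$, the vector $\xi=y/\|y\|$ satisfies $\|B_i\xi\|\ge\|B_i\|\,|\langle\xi,y_i\rangle|\ge\|B_i\|/m$. □

Index bounds of the following type are known from Agrachev's work on quadratic maps [1]. Sharper versions for two and three forms are due to Yuan [20] and to Chen and Yuan [7]. We prove the version we need.

**Lemma 3.3.** *Let $q=(q_1,\dots,q_m)$ be quadratic forms on a Euclidean space $Z$, and let $\mathcal P\subset\{d\in R^m:\sum_id_i=1\}$ be a nonempty polytope. Suppose that $\max_{d\in\mathcal P}d^Tq(z)\ge0$ for every $z\in Z$. Then $d^Tq$ has at most $m-1$ negative eigenvalues for some $d\in\mathcal P$.*

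*Proof.* We may assume $\dim Z\ge m$. Let $d^1,\dots,d^r$ be the vertices of $\mathcal P$, and put $f_l=(d^l)^Tq$. For $\tau>0$, let $z$ minimize $\Theta=\sum_le^{\tau f_l}$ on the unit sphere. Put
$$\pi_l=e^{\tau f_l(z)}/\Theta(z),\qquad d=\sum_l\pi_ld^l,\qquad f=d^Tq .$$
The hypothesis gives $\Theta(z)\ge1$, so
$$\tau f(z)=\log\Theta(z)+\sum_l\pi_l\log\pi_l\ge-\log r.$$

Let $Y=\{h\perp z:f_1(z,h)=\dots=f_r(z,h)\}$. The vectors $d^l-d^1$ span at most $m-1$ dimensions, so $Y$ has codimension at most $m-1$ in $z^\perp$. Stationarity gives $f(z,h)=0$ for $h\perp z$. Hence $f_l(z,h)=0$ for all $l$ and all $h\in Y$. For a unit vector $h\in Y$ and $0\le t\le1$, it follows that
$$f_l(\sqrt{1-t}\,z+\sqrt t\,h)=f_l(z)+t\,(f_l(h)-f_l(z)).$$
Differentiating $\Theta$ along this curve at $t=0$ gives $f(h)\ge f(z)$.

Thus $f\ge-\tau^{-1}\log r$ on the unit sphere of $\mathrm{span}\{z\}\oplus Y$. The $m$th smallest eigenvalue of $f$ is therefore at least $-\tau^{-1}\log r$. Let $\tau\to\infty$ and take an accumulation point of $d$. □

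We now prove the structure theorem. Scalings that control the norm alone are familiar from the structured singular value [15] and, for scalar blocks, from Rump's work [18]. We need a single scaling that controls both the norm and the number of expanding directions.

**Theorem 3.4.** *Let $M$ be Cartesian $P_0$, $\|M\|\le L$, $0<\nu\le L$ and $t>0$. Then $A=M+(\nu+t)I$ is nonsingular, and for $G=2tA^{-1}-I$ there is a block scaling $D$ such that*

(i) *$\|DGD^{-1}\|\le2m^3$;*

(ii) *$DGD^{-1}$ has at most $m^2+m-1$ singular values greater than one;*

(iii) *$\mathrm{cond}(D)\le2m^3(2\sqrt m\,L/\nu)^{m-1}$.*

*In particular, $\ell(DGD^{-1})\le\ell_m:=(m^2+m-1)\log(2m^3)$.*

*Proof.* Nonsingularity follows from Definition 2.2. Put $q_i(z)=\|z_i\|^2-\|(Gz)_i\|^2$. If $z=Ax$ and $y=Mx+\nu x$, then $z=tx+y$ and $Gz=tx-y$, so $q_i(z)=4tp_i(x)$. With $\delta=\rho^{2-2m}\le1$, Lemma 3.1 gives
$$-\delta\min_iq_i(z)\le\max_iq_i(z)\qquad\text{for all }z\in R^n. \tag{3.1}$$

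Let $a_{ij}=\|G_{ij}\|^2$. By Lemma 3.2, block $j$ contains a unit vector $\xi_j$ with $\|G_{ij}\xi_j\|^2\ge a_{ij}/m^2$ for all $i$. Regard the $\xi_j$ as vectors of $R^n$, and define
$$E=\mathrm{span}\{\xi_1,\dots,\xi_m\},\qquad Z=\{z:q_i(z,\xi_j)=0\text{ for all }i,j\}.$$
Then $Z$ has codimension at most $m^2$, and $q(z+h)=q(z)+q(h)$ for $z\in Z$ and $h\in E$.

*Step 1. For every $\alpha\in R^m_+$ there is $h\in E$ with*
$$q_i(h)\le m^5\alpha_i-\sum_ja_{ij}\alpha_j\qquad(i=1,\dots,m). \tag{3.2}$$
For $\beta\in R^m$ put $h(\beta)=\sum_j\sqrt{\alpha_j}\,\beta_j\xi_j$ and $B_i\beta=(Gh(\beta))_i$. Evaluating $B_i$ at the coordinate vectors gives
$$\|B_i\|^2\ge m^{-2}\max_ja_{ij}\alpha_j\ge m^{-3}\sum_ja_{ij}\alpha_j.$$
Lemma 3.2 provides a unit vector $\beta$ with $\|B_i\beta\|^2\ge m^{-5}\sum_ja_{ij}\alpha_j$ for all $i$. Then $h=m^{5/2}h(\beta)$ satisfies (3.2).

*Step 2.* Let $\Sigma$ be the unit simplex of $R^m$, and put
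$$c_j(d)=3m^5d_j-\sum_id_ia_{ij}-\delta,\qquad\mathcal P=\{d\in\Sigma:c_j(d)\ge0\text{ for all }j\}.$$
*We claim that for each $z\in Z$ some $d\in\mathcal P$ satisfies $d^Tq(z)\ge0$.* In particular, $\mathcal P$ is nonempty.

Suppose the claim fails for $z$. Then $\min\{d^Tq(z),c_1(d),\dots,c_m(d)\}<0$ on $\Sigma$. By the minimax theorem there are $\alpha_0,\dots,\alpha_m\ge0$ such that $\alpha_0d^Tq(z)+\sum_{j\ge1}\alpha_jc_j(d)<0$ on $\Sigma$. Put $\bar\alpha=\alpha_1+\dots+\alpha_m$. At the vertices of $\Sigma$ we get
$$\alpha_0q_i(z)+3m^5\alpha_i-\sum_ja_{ij}\alpha_j<\delta\bar\alpha\qquad(i=1,\dots,m).$$
With $h$ from Step 1, the vector $z'=\sqrt{\alpha_0}\,z+h$ therefore satisfies
$$q_i(z')<\delta\bar\alpha-2m^5\alpha_i\qquad(i=1,\dots,m).$$
Hence $\max_iq_i(z')<\delta\bar\alpha$. Choosing $i$ with $\alpha_i\ge\bar\alpha/m$ also gives $-\min_iq_i(z')>(2m^4-\delta)\bar\alpha\ge\bar\alpha$. These two inequalities contradict (3.1).

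*Step 3.* By Lemma 3.3, there is $d\in\mathcal P$ for which $d^Tq$ has at most $m-1$ negative eigenvalues on $Z$. It then has at most $m^2+m-1$ on $R^n$. The constraints $c_j(d)\ge0$ give $\delta/(3m^5)\le d_j\le1$, so $D=\bigoplus_i\sqrt{d_i}\,I$ is a block scaling satisfying (iii). The identity $d^Tq(z)=\|Dz\|^2-\|DGz\|^2$ gives (ii). Finally,
$$\|DGD^{-1}\|^2\le\sum_j\frac1{d_j}\sum_id_ia_{ij}\le3m^6,$$
which gives (i). □

## 4 Convergence Analysis

In this section we turn Theorem 3.4 into residual estimates, first for $M+\mu I$ and then for (1.2). The matrix is bounded in the Euclidean norm, whereas its Cayley transform is controlled in a scaled norm. We combine the two bounds through a scalar rational function.

For a rational function $\varphi$ that is finite at $0$, the Nevanlinna characteristic on the unit disc is
$$\mathcal N(\varphi)=\frac1{2\pi}\int_0^{2\pi}\log^+|\varphi(e^{i\vartheta})|\,d\vartheta+\sum_a\log\frac1{|a|},$$
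where $a$ runs over the poles in the open disc, with multiplicity. The next lemma is in the spirit of [14], and its proof is Cartan's averaging argument.

**Lemma 4.1.** *If $\|x\|,\|y\|\le1$ and $\varphi(\zeta)=y^T(I-\zeta G)^{-1}x$, then $\mathcal N(\varphi)\le\ell(G)+\log2$.*

*Proof.* Take the logarithm of the modulus in the identity
$$\det\big(I-\zeta(G+\alpha xy^T)\big)=\det(I-\zeta G)\,\big(1-\alpha\zeta\varphi(\zeta)\big)$$
and average over $|\zeta|=|\alpha|=1$. The mean of $\log|1-\alpha z|$ over $|\alpha|=1$ is $\log^+|z|$. By (2.2) and (2.3), the left side therefore has mean at most $\ell(G)+\log2$.

The mean of the right side is $\sum_j\log^+|\lambda_j(G)|$ plus the mean of $\log^+|\varphi|$. This is at least $\mathcal N(\varphi)$, because $\det(I-\zeta G)\varphi(\zeta)$ is a polynomial. □

**Theorem 4.2.** *Let $A$ and $S$ be real nonsingular matrices and $0<t\le R$. Suppose that*
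$$\|A-tI\|\le R,\qquad\ell\big(S(2tA^{-1}-I)S^{-1}\big)\le\sigma .$$
*Then for every $\eta\in(0,1]$ the GMRES residuals for $Ax=b$ satisfy*
$$\|r_N\|\le\mathrm{cond}(S)\exp\Big(\frac{5(1+\sigma)}{\eta^2}-N\gamma\Big(\frac t{(1+2\eta)R}\Big)\Big)\|b\| .$$

*Proof.* Assume $\|b\|=1$ and $r:=r_N\ne0$. Put $B=A-tI$, $R_1=(1+\eta)R$, $R_2=(1+2\eta)R$, $\tau=t/R_2$ and $\sigma'=\sigma+\log2$. Define
$$f(\lambda)=\frac{\eta\;r^TA(B-\lambda I)^{-1}b}{2\,\mathrm{cond}(S)\,\|r\|}.$$
Its poles lie in $|\lambda|\le R$. Since $\|A\|\le2R$, we have $|f|\le1$ for $|\lambda|\ge R_1$. By (2.1) and expansion in powers of $1/(\lambda+t)$,
$$f(-t)=\frac{\eta\|r\|}{2\,\mathrm{cond}(S)},\qquad f(\lambda)=O(|\lambda|^{-N-1})\quad(\lambda\to\infty). \tag{4.1}$$

The variable $\zeta=(t+\lambda)/(t-\lambda)$ maps the open left half-plane $\Pi$ onto the unit disc and sends $-t$ to $0$. With $G=2tA^{-1}-I$, we have
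$$A(B-\lambda I)^{-1}=(1+\zeta)(I-\zeta G)^{-1}.$$
Hence $f=\frac\eta2(1+\zeta)\,y^T(I-\zeta SGS^{-1})^{-1}x$ for some vectors with $\|x\|,\|y\|\le1$. The first factor is bounded by one in the disc. By Lemma 4.1, the characteristic of $f$ as a function of $\zeta$ is at most $\sigma'$.

Now define
$$h(\lambda)=\sum_a\log\Big|\frac{\lambda+\bar a}{\lambda-a}\Big|+\frac1\pi\int_{-R_1}^{R_1}\frac{-\mathrm{Re}\,\lambda}{|\lambda-i\xi|^2}\,\log^+|f(i\xi)|\,d\xi ,$$
where $a$ runs over the poles of $f$ in $\Pi$, with multiplicity. The Poisson-Jensen formula and conformal invariance give
$$\log|f|\le h\ \text{ in }\Pi,\qquad h(-t)\le\sigma'. \tag{4.2}$$
The same expression defines a harmonic function on $|\lambda|>R_1$. It vanishes at infinity and satisfies $h(-\bar\lambda)=-h(\lambda)$.

We compare $h$ on the circle $|\lambda|=R_2$ with $h(-t)$. Let $\lambda\in\Pi$ lie on this circle. From $|\lambda+\bar a|^2-|\lambda-a|^2=4\,\mathrm{Re}\,\lambda\,\mathrm{Re}\,a$ and the same identity at $-t$, we obtain
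$$0\le\log\Big|\frac{\lambda+\bar a}{\lambda-a}\Big|\le\frac{2R_2|\mathrm{Re}\,a|}{\eta^2R^2},\qquad\log\Big|\frac{-t+\bar a}{-t-a}\Big|\ge\frac{2t|\mathrm{Re}\,a|}{9R^2}.$$
Likewise, for $|\xi|\le R_1$,
$$0\le\frac{-\mathrm{Re}\,\lambda}{|\lambda-i\xi|^2}\le\frac{R_2}{\eta^2R^2},\qquad\frac t{t^2+\xi^2}\ge\frac t{9R^2}.$$
Comparing term by term and using the symmetry of $h$ gives
$$|h(\lambda)|\le\frac{9\sigma'}{\eta^2\tau}\qquad(|\lambda|=R_2). \tag{4.3}$$

Consider $U=\log|f|-h+Ng_{R_2}$ on $\Omega_{R_2}$, which is the union of $\Pi$ and $\{|\lambda|>R_2\}$. The singularities at the poles of $f$ cancel, and $U\to-\infty$ at infinity by (4.1). So $U$ is subharmonic on $\Omega_{R_2}$.

The upper boundary limits of $U$ are at most $0$ on the open diameter, by (4.2). They are at most $9\sigma'/(\eta^2\tau)$ on the closed semicircle, by (4.3). The semicircle has harmonic measure at most $4\tau/(3\pi)$ at $-t$. The two-constants theorem therefore gives $U(-t)\le4\sigma'/\eta^2$. With (4.1) and (4.2),
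$$\log\|r\|\le\log\mathrm{cond}(S)+\log\frac2\eta+\frac{5\sigma'}{\eta^2}-N\gamma(\tau).$$
Since $\log(2/\eta)\le\eta^{-2}$ and $1+5\log2<5$, the theorem follows. □

**Theorem 4.3.** *Let $M$ be Cartesian $P_0$, $\|M\|\le L$ and $\kappa=L/\mu\ge1$. For every $\eta\in(0,1)$, the GMRES residuals for $(M+\mu I)x=b$ satisfy*
$$\|r_N\|\le C(m,\eta)\,\kappa^{m-1}\exp\Big(-N\gamma\Big(\frac{1-\eta}{(1+\eta)(1+2\eta)\kappa}\Big)\Big)\|b\|, \tag{4.4}$$
*where $C(m,\eta)=2m^3(2\sqrt m/\eta)^{m-1}e^{5(1+\ell_m)/\eta^2}$. In particular, relative residual $\varepsilon\in(0,1)$ is reached within*
$$O\big(\kappa\,[\,m^2\log(2m)+\log(\kappa^{m-1}/\varepsilon)\,]\big)$$
*steps, with an absolute implied constant.*

*Proof.* Apply Theorem 3.4 with $\nu=\eta\mu$ and $t=(1-\eta)\mu$. Then apply Theorem 4.2 with $S=D$, $\sigma=\ell_m$ and $R=(1+\eta)L$. This gives (4.4). For the last assertion take $\eta=1/2$ and use (2.4). □

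We turn to the Newton equation (1.2). Fix $(\mu,x,s)$ with $0<\mu\le1$, and let $u,v,w$ be as in (1.1). In block $i$, let $V_i$ be the span of $e$, $u_i$ and $v_i$, and let $V_i^\perp$ be its orthogonal complement in that block.

Denote by $\mathcal B$ the set of block diagonal matrices that leave each $V_i$ invariant and act as a scalar on each $V_i^\perp$. This set is an algebra, closed under inversion, and it contains $T$. Since $\dim V_i\le3$, a nonsingular system with matrix in $\mathcal B$ can be solved in $O(n)$ operations.

**Lemma 4.4.** *The matrices $\phi'_x$ and $\phi'_s$ belong to $\mathcal B$, and $\phi_s'$ is nonsingular. With $W=(\phi'_s)^{-1}\phi'_x+\mu I$, the matrix $W-\mu I$ is monotone, and*
$$\|W\|\le2/\mu,\qquad\|\phi'_s\|\le4,\qquad\|(\phi'_s)^{-1}\|\le2/\mu .$$

*Proof.* Put $X=L_w-L_u$ and $Y=L_w-L_v$. Differentiating (1.1) gives
$$\phi'_x=L_w^{-1}(X+\mu Y),\qquad\phi'_s=L_w^{-1}(\mu X+Y). \tag{4.5}$$
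We have $w_i\in V_i$, and $L_ah=a_0h$ whenever $a\in V_i$ and $h\in V_i^\perp$. So $L_u,L_v,L_w$ lie in $\mathcal B$, and hence so do $\phi'_x$ and $\phi'_s$.

By Lemma 2.1, the matrix
$$XY+YX=(L_w-L_u-L_v)^2+L_w^2-L_u^2-L_v^2$$
is positive definite. Thus $Y$ is nonsingular and $Y^{-1}X$ is monotone.

Suppose that $\phi'_xh=\phi'_sk$. Then $X(h-\mu k)=Y(k-\mu h)$, so $\langle h-\mu k,k-\mu h\rangle\ge0$. Equivalently,
$$(1+\mu^2)\langle h,k\rangle\ge\mu(\|h\|^2+\|k\|^2).$$
It follows that $\langle h,k\rangle\ge0$ and, by the Cauchy-Schwarz inequality, that $\|k\|\le\|h\|/\mu$. Therefore $\phi'_s$ is nonsingular, and $W_0=(\phi'_s)^{-1}\phi'_x$ is monotone with $\|W_0\|\le1/\mu$. This proves the assertions about $W$.

Lemma 2.1 also gives $\|L_w^{-1}[L_u\ \ L_v]\|\le1$. Hence $\|\phi'_s\|\le4$ and $\|L_w^{-1}(L_u+L_v)\|\le\sqrt2$. The identity
$$\phi'_s(I+W_0)=(1+\mu)\big(2I-L_w^{-1}(L_u+L_v)\big)$$
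now yields $\|(\phi'_s)^{-1}\|\le1/((2-\sqrt2)\mu)\le2/\mu$. □

As a preconditioner we take the matrix obtained from $J$ by replacing $F'$ with the identity:
$$J_0=\phi'_x+\phi'_s(T^{-2}+\mu I)=\phi'_s(T^{-2}+W)\in\mathcal B .$$
It is nonsingular by Lemma 4.4. A product with $JJ_0^{-1}$ costs one product with $F'(T^{-1}x)$ and $O(n)$ further operations.

**Theorem 4.5.** *Let $0<\mu\le1$ and $x,s\in R^n$, and suppose that $F'(T^{-1}x)$ is Cartesian $P_0$. Let $L\ge\max\{1,\|F'(T^{-1}x)\|\}$, $\kappa=L/\mu$ and $\chi=\max_i\max\{\tan\theta_i,\cot\theta_i\}$. For $\varepsilon\in(0,1)$, GMRES applied to $JJ_0^{-1}y=c$ gives $\Delta x=J_0^{-1}y$ with $\|J\Delta x-c\|\le\varepsilon\|c\|$ after at most*
$$C\kappa\,\big[\,m\log(2\kappa\chi)+m^2\log(2m)+\log(1/\varepsilon)\,\big]$$
*steps, where $C$ is an absolute constant.*

*Proof.* Call a quantity *moderate* if it is bounded by an absolute power of $2\kappa\chi$. Thus $L$, $1/\mu$ and the norms of $T^{\pm1}$, $M$, $W$ and $(\phi'_s)^{\pm1}$ are moderate. Put
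$$A=T(M+W)(T^{-2}+W)^{-1}T^{-1}=I+\big(F'(T^{-1}x)-I\big)(I+TWT)^{-1}.$$
Since $TWT$ is monotone, $\|A\|\le3L$. Moreover,
$$JJ_0^{-1}=(\phi'_sT^{-1})\,A\,(\phi'_sT^{-1})^{-1}.$$
By the polynomial description of GMRES, a relative residual bound for $A$ that holds for all right-hand sides passes to $JJ_0^{-1}$ with the moderate factor $\mathrm{cond}(\phi'_sT^{-1})$. It therefore suffices to treat $A$.

Let $\Lambda\in\mathcal B$ equal $I$ on each $V_i$ and $I+W$ on each $V_i^\perp$. This matrix is symmetric, with eigenvalues in $[1,3/\mu]$. The matrix $W-\frac\mu2\Lambda$ is monotone. On $V_i$ this follows from Lemma 4.4. On $V_i^\perp$ it follows from $\beta\ge\frac\mu2(1+\beta)$ for $\beta\ge\mu$. Hence
$$\hat A:=\Lambda^{-1/2}(M+W)\Lambda^{-1/2}=\hat M+\tfrac\mu2I,$$
where $\hat M$ is Cartesian $P_0$ and has moderate norm.

Apply Theorem 3.4 to $\hat M$ with $\nu=t=\mu/4$. We obtain a block scaling $D$ such that $\hat G=D(2t\hat A^{-1}-I)D^{-1}$ satisfies
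$$\|\hat G\|\le2m^3,\qquad\ell(\hat G)\le\ell_m,\qquad\log\mathrm{cond}(D)=O(m\log(2m\kappa\chi)).$$

The matrix $E=\Lambda^{-1/2}(T^{-2}+W)\Lambda^{-1/2}$ has moderate norm and commutes with $D$. It is the identity on each $V_i^\perp$, so $\mathrm{rank}(E-I)\le3m$. For $S=D\Lambda^{-1/2}T^{-1}$ we have $SAS^{-1}=D\hat AE^{-1}D^{-1}$, and thus
$$S(2tA^{-1}-I)S^{-1}=\hat G+(E-I)(\hat G+I).$$
By (2.3), the total logarithmic size of this matrix is at most $\ell_m+O(m\log(2m\kappa\chi))$. Also $\log\mathrm{cond}(S)=O(m\log(2m\kappa\chi))$.

Theorem 4.2 with $R=4L$ and $\eta=1$, together with (2.4), now gives
$$\log\frac{\|r_N\|}{\|b\|}\le O\big(m\log(2\kappa\chi)+m^2\log(2m)\big)-\frac N{96\kappa}$$
for $A$ and every $b\neq0$. All implied constants are absolute, so the theorem follows. □

**Remark.** Theorem 4.5 applies at every iteration of Algorithm 3.1 of [8] when $F$ is Cartesian $P_0$ and $\mu_0\le1$, because that algorithm keeps $0<\mu_k\le\mu_0$. The norm of $M$ can be as large as $\chi^2L$, yet the apertures enter the bound only through $\log\chi$.

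## 5 Worst-Case Examples

In this section we show that the estimate (4.4) is asymptotically exact.

A *deterministic transpose-free method* for $(M+\mu I)x=b$ receives the block sizes and $L,\mu,\varepsilon,b$. It adaptively chooses vectors $v^1,\dots,v^N$, is told each $Mv^k$, and returns a vector $x$. Neither the queries nor the output need lie in a Krylov space.

Let $N_m(\kappa,\varepsilon)$ be the least $N$ for which some such method guarantees $\|(M+\mu I)x-b\|\le\varepsilon\|b\|$. The guarantee must hold for all sizes of the $m$ blocks, all $b$, and all Cartesian $P_0$ matrices with $\|M\|\le L=\kappa\mu$.

**Theorem 5.1.** *If $m\ge2$, $\kappa\ge2$, $0<\varepsilon\le1/2$ and $0<\eta<1$, then*
$$\big(N_m(\kappa,\varepsilon)+1\big)\,\gamma\Big(\frac1{(1-\eta)\kappa}\Big)\ge\log\frac{\eta\,\kappa^{m-1}}{3\varepsilon}.$$

*Proof.* Consider a method that succeeds with $N$ products. We first build a monotone matrix that is hard for Krylov methods.

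Let $R=(1-\eta)L$, and let $\omega$ be the harmonic measure of $\Omega_R$ at $-\mu$. Give the real polynomials the inner product $\langle p,\tilde p\rangle=\mathrm{Re}\int p\,\overline{\tilde p}\,d\omega$. Let $p_0=1,p_1,\dots,p_{N+1}$ be orthonormal with $\deg p_j=j$, and put
$$B_{jk}=\langle p_j,\lambda p_k\rangle\qquad(0\le j,k\le N+1).$$
Since $\omega$ is supported in the closed half-disc, $B$ is monotone and $\|B\|\le R$. Moreover, $B_{jk}=0$ for $j>k+1$.

Let $y=(y_0,\dots,y_N,0)$ and let $a$ be real. With $e_0=(1,0,\dots,0)$, the vector $(B+\mu I)y+ae_0$ lists the coordinates of the polynomial $\pi=(\lambda+\mu)\sum_jy_jp_j+a$. This polynomial has degree at most $N+1$ and satisfies $\pi(-\mu)=a$. If $a\neq0$, then $\log|\pi|-(N+1)g_R$ is subharmonic on $\Omega_R$, so
$$\log|a|-(N+1)\gamma(\mu/R)\le\int\log|\pi|\,d\omega\le\log\|\pi\|_{L^2(\omega)}.$$
Thus, for all such $y$ and $a$,
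$$\|(B+\mu I)y+ae_0\|\ge|a|\,e^{-(N+1)\gamma(\mu/R)}. \tag{5.1}$$

Next we use the other blocks to amplify the right-hand side. Take $n_1=\dots=n_{m-1}=1$, $n_m=2N+3$ and $b=(1,0,\dots,0)$. For a matrix $U=[u_0,\dots,u_{N+1}]$ with orthonormal columns in $R^{n_m}$, define $M$ by
$$(Mx)_1=0,\qquad(Mx)_i=Lx_{i-1}\quad(1<i<m),\qquad(Mx)_m=\eta Lx_{m-1}u_0+UBU^Tx_m .$$
This matrix is block triangular with monotone diagonal blocks, so it is Cartesian $P_0$. Since $\|(Mx)_m\|^2\le L^2(x_{m-1}^2+\|x_m\|^2)$, we have $\|M\|\le L$.

We choose $U$ by the resisting-oracle argument of Nemirovsky [13]. Fix $u_0$. When the method asks for $Mv^k$, choose a unit vector $u_k$ orthogonal to $u_0,\dots,u_{k-1}$ and to $v^1_m,\dots,v^k_m$. All later columns will also be orthogonal to $v_m^k$. By the zero pattern of $B$, the answer $Mv^k$ therefore depends only on $u_0,\dots,u_k$. Finally, choose $u_{N+1}$ by the same rule, treating the output $x$ as $v^{N+1}$. The dimension $2N+3$ allows all these choices. The last coordinate of $y=U^Tx_m$ is then zero.

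Let $r=(M+\mu I)x-b$, so that $\|r\|\le\varepsilon$. The first $m-1$ rows read $Lx_1=\kappa(1+r_1)$ and $Lx_i=\kappa(r_i-Lx_{i-1})$. By the Cauchy-Schwarz inequality,
$$L|x_{m-1}|\ge\kappa^{m-1}-\sum_{i<m}\kappa^{m-i}|r_i|\ge\kappa^{m-1}\Big(1-\frac\varepsilon{\sqrt{1-\kappa^{-2}}}\Big)\ge\frac{\kappa^{m-1}}3 .$$
Since $U^Tr_m=(B+\mu I)y+\eta Lx_{m-1}e_0$, inequality (5.1) gives
$$\varepsilon\ge\tfrac13\eta\,\kappa^{m-1}e^{-(N+1)\gamma(\mu/R)},$$
which is the assertion. □

**Theorem 5.2.** *Fix $m\ge2$. As $\kappa\to\infty$, uniformly for $0<\varepsilon\le1/2$,*
$$N_m(\kappa,\varepsilon)=(1+o(1))\,\frac{3\sqrt3}4\,\kappa\,\log\frac{\kappa^{m-1}}\varepsilon ,$$
*and the worst-case number of GMRES steps has the same asymptotic value.*

*Proof.* GMRES is a deterministic transpose-free method, so its worst-case count is at least $N_m(\kappa,\varepsilon)$. Divide both counts by $\frac{3\sqrt3}4\kappa\log(\kappa^{m-1}/\varepsilon)$, and note that the logarithm is at least $\log\kappa$. For fixed $\eta$, Theorems 4.3 and 5.1 and (2.4) place both quotients between $1-\eta-o(1)$ and $(1+\eta)(1+2\eta)/(1-\eta)+o(1)$, uniformly in $\varepsilon$. Let $\eta\to0$. □

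**Example 5.3.** These hard systems occur as Newton equations. Take $\theta_i=\pi/4$ for all $i$, $0<\mu<1\le L$, and $F(x)=Mx+a$ with $M$ as in Theorem 5.1. The scalar blocks may be padded with zero rows and columns.

At $x=e/(1-\mu^2)$ and $s=-\mu x$ we have $u=e$, $v=0$ and $w=\sqrt{1+2\mu^2}\,e$. By (4.5), $\phi'_s$ is a positive multiple of $I$, and $W=\mu'I$ with $\mu\le\mu'\le3\mu$. So $J$ is a positive multiple of $M+\mu'I$. Any right-hand side $c$ arises from a suitable choice of $a$, and the value $F(x)$ is then independent of $M$.

By Theorem 5.2, applied with $\mu'$ in place of $\mu$, a deterministic transpose-free method needs at least $(1-o(1))\frac{\sqrt3}4\kappa\log(\kappa^{m-1}/\varepsilon)$ products for such a step. Hence, for $\chi=1$, fixed $m\ge2$, $\varepsilon\le1/2$ and $\kappa\to\infty$, Theorem 4.5 is optimal up to an absolute factor.

## 6 Conclusions

We have bounded the number of matrix-vector products in one regularized inexact Newton step for the CCCP under the Cartesian $P_0$-property. For the system $(M+\mu I)x=b$ with $m\ge2$ fixed, the answer is asymptotically exact among deterministic transpose-free methods. Passing from monotone to Cartesian $P_0$ matrices changes the leading term only by replacing $\varepsilon$ with $\varepsilon/\kappa^{m-1}$. For the Newton equation with $\mu\le1$, the preconditioned bound is independent of the dimension, polynomial in the number of cones, and logarithmic in the apertures.

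These estimates concern a single step and do not bound the number of outer iterations. We have not determined whether the term $m^2\log(2m)$ is necessary, or whether restarted or short-recurrence methods admit comparable bounds.
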